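# Simultaneous Selection of Support and Rank for Overlapping and Interacting Communities in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Communities in a Gaussian graphical model can be represented by a component of the precision matrix that is both sparse and of low rank. Shi, Wang and Ying (2024) estimate this component with an adaptive $\ell_1$ penalty plus a nuclear norm penalty, and prove that its support and rank are selected consistently when it is block diagonal. We ask which other structures this estimator can select. In fixed dimension, under transversality and irrepresentability, we prove a zero–one law: the probability of selecting both support and rank tends to one if the sparsity and rank constraints intersect cleanly at the truth, and to zero otherwise. For mixed-membership blockmodels, the intersection is clean exactly when the graph of interactions between communities is a disjoint union of cliques. Overlap is therefore harmless, while three communities interacting along a path force the rank to be overestimated. For core–periphery models we find the limiting rank exactly, and it can be $\lfloor (m+1)^2/4\rfloor$ when the true rank is $m$. The failure persists under data-driven tuning and folded concave penalties. The zero–one law holds for tuning parameters of order $o(n^{-1/4})$, and this exponent is sharp.

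## 1 Introduction

Gaussian graphical models express conditional dependence among genes, brain regions or asset returns through the zeros of a precision matrix (Yuan and Lin, 2007). When the variables form densely connected groups, it is useful to write this matrix as $S+L$, with $S$ sparse and $L$ of low rank (Chandrasekaran et al., 2012). Shi, Wang and Ying (2024) take $L$ to be block diagonal, with one block for each community. They penalize its nuclear norm together with an adaptive $\ell_1$ norm (Zou, 2006), and show that both the zeros and the rank of $L$ are then recovered.

Their model is motivated by the stochastic block model, but it leaves out two common features of such models: nodes that belong to several communities, and pairs of communities that interact. With either feature, $L$ is still sparse and of low rank, and the penalty makes no reference to blocks. It is natural to ask whether block diagonality is needed.

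Earlier work on the combined penalty does not answer this. Richard et al. (2012) bound its estimation error, and Oymak et al. (2015) show that it does not improve the order of the number of measurements over the better single norm. Drusvyatskiy et al. (2015) show that it returns sparse rank-one matrices on a set of inputs of positive measure. Vinyes and Obozinski (2018) use a different penalty that allows overlap, but their theory concerns disjoint rank-one blocks.

The general theory of model selection suggests that block diagonality should be irrelevant. For the $\ell_1$ norm and the nuclear norm separately, an irrepresentability condition is sufficient and nearly necessary (Zhao and Yu, 2006; Bach, 2008; Lee et al., 2015). Vaiter et al. (2018) extend this to convex penalties that are partly smooth in the sense of Lewis (2002). However, Lewis's rule for sums requires the two underlying manifolds to meet transversally, which fails already for two singular diagonal blocks. The framework of Fadili et al. (2018) is not closed under sums either.

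We show that there is a second obstruction, separate from irrepresentability. Consider three groups of $d\ge4$ nodes and

$$
L^*=\begin{pmatrix}1&1&0\\1&2+t&1\\0&1&1\end{pmatrix}\otimes \mathbf 1_d\mathbf 1_d^T .
$$

For $t=0$ this describes two overlapping communities and has rank 2. For $t>0$ it describes three interacting communities and has rank 3, with the same support. Under the assumptions of Section 4, the adaptive estimator finds the support in both cases. It selects rank 2 in the first case and rank 4 in the second.

Our contributions are as follows.

1. For any positive semidefinite $L^*$ with positive diagonal, we prove a zero–one law for simultaneous selection, governed by a geometric property of $L^*$ alone.
2. We decide this property for mixed-membership blockmodels. In particular, selection consistency extends to overlapping communities, a case that Shi et al. (2024) leave for future work.
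3. When selection fails, we give combinatorial bounds on the selected rank, which coincide for core–periphery models.
4. We show that neither data-driven tuning nor SCAD or MCP penalties remove the obstruction, and that $n^{-1/4}$ is the exact limit of the zero–one law.

The geometric notion we use, clean intersection, is classical. Yang et al. (2026) study it in manifold optimization, and Chen and Huang (2026) show that non-transversality can prevent stable identification of sparsity on the Stiefel manifold. The effect of singular points on likelihood ratio tests was studied by Drton (2009). We know of no earlier necessary and sufficient condition of this kind for joint selection of support and rank.

Section 2 presents the models and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Notation

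Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with trace inner product $\langle\cdot,\cdot\rangle$ and Frobenius norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\mathrm{off},1}$ for the sum of absolute off-diagonal entries. The $j$-th largest eigenvalue is $\sigma_j$, the entrywise product is $\odot$, and $\mathbf O(M)$ is $M$ with its diagonal set to zero. Orthogonal projection onto a subspace $\mathcal T$ is $\mathcal P_{\mathcal T}$. The dimension $p$ is fixed, and "whp" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 2 Graphical models with overlapping and interacting communities

We observe $n$ independent Gaussian vectors with covariance $\Sigma^*$, whose means are linear in $q$ covariates with a design of full column rank. Let $\widehat\Sigma$ be the empirical covariance of the least squares residuals. Then $n\widehat\Sigma$ is Wishart with $n-q$ degrees of freedom, so $\sqrt n(\widehat\Sigma-\Sigma^*)$ has a nondegenerate Gaussian limit on $\mathbb S$. We assume

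$$
\Theta^*=(\Sigma^*)^{-1}=S^*+L^*,\qquad L^*\succeq0,\quad \operatorname{rank}(L^*)=r,\quad L^*_{ii}>0\ \text{ for all }i. \tag{1}
$$

The latent variable form $\Theta^*=S^*-L^*$ is handled by replacing $S$ with $-S$. This changes the sign of the score and leaves the Hessian unchanged. The zero–one law needs no structure beyond (1). We apply it to the following models.

### 2.1 Overlapping communities

Let $A\in\mathbb R^{p\times r}$ have rows $a_i^T$, and split its columns into $m$ groups of sizes $r_1,\dots,r_m$. Node $i$ belongs to community $k$ if $a_i$ has a nonzero entry in group $k$. It is *pure* if it belongs to only one community. Let $\mathcal C_k$ be the set of pure nodes of community $k$, and let $d_k=|\mathcal C_k|$. The matrix $L^*=AA^T$ describes overlapping communities. It is the model of Shi et al. (2024) when all nodes are pure.

### 2.2 Interacting communities

More generally, let

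$$
L^*=ABA^T,\qquad B\succ0, \tag{2}
$$

where $B$ has blocks $B_{kl}\in\mathbb R^{r_k\times r_l}$. This is the form of degree-corrected and mixed-membership blockmodels (Karrer and Newman, 2011; Zhang et al., 2020). The *community graph* $\mathcal H$ on $\{1,\dots,m\}$ joins $k\ne l$ when $B_{kl}\neq0$. Write $k\simeq l$ if $k$ and $l$ are equal or adjacent.

**Assumption 1.** $L^*$ has the form (2), and the following hold.

1. For each $k$, the rows indexed by $\mathcal C_k$ have rank $r_k$, and $d_k>r_k$.
2. $L^*_{ij}\ne0$ whenever $i$ belongs to some $k$ and $j$ to some $l$ with $k\simeq l$.

When $r_k=1$, part 1 asks for two pure nodes per community. Part 2 excludes accidental cancellation. The entries not covered by it are automatically zero.

## 3 Penalized estimation

Let $\ell_n(\Theta)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle$. Since the nuclear norm of $L\succeq0$ is its trace, the estimator of Shi et al. (2024) solves

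$$
\min_{L\succeq0,\ S+L\succ0}\ \ell_n(S+L)+\gamma\|S\|_{\mathrm{off},1}+\delta\operatorname{tr}(L)+\tau\sum_{i,j}w_{ij}|L_{ij}|. \tag{3}
$$

The weight matrix $W=(w_{ij})$ is symmetric and nonnegative, and it may depend on the data. We say that a pair $(S,L)$ *selects the model* if

$$
\operatorname{sign}\mathbf O(S)=\operatorname{sign}\mathbf O(S^*),\qquad \operatorname{sign}L=\operatorname{sign}L^*,\qquad \operatorname{rank}L=r .
$$

## 4 Theoretical properties

### 4.1 Clean intersections

Let $J$ be the support of $L^*$. Let the columns of $U$ and $V$ be orthonormal bases of its range and kernel. Define

$$
\mathcal T_1=\{N\in\mathbb S:V^TNV=0\},\qquad \mathcal T_2=\{N\in\mathbb S:\operatorname{Supp}(N)\subseteq J\},\qquad \mathcal T=\mathcal T_1\cap\mathcal T_2,
$$

$$
\mathcal M=\{L\in\mathcal T_2:\operatorname{rank}L=r\}.
$$

The space $\mathcal T_1$ is tangent to the rank-$r$ matrices at $L^*$, so $\mathcal T$ is obtained by linearizing the two constraints separately. We call $L^*$ **clean** if, for every $N\in\mathcal T$, there is a curve in $\mathcal M$ of the form $L^*+tN+o(t)$ as $t\downarrow0$. Proposition 1 of Shi et al. (2024) says that their block diagonal matrices are clean.

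**Theorem 1.** *Under Assumption 1, $L^*$ is clean if and only if $\mathcal H$ is a disjoint union of cliques.*

**Remark 1.** The condition $\mathcal T_1+\mathcal T_2=\mathbb S$ is the strong Arnold property of Colin de Verdière (1990). It implies cleanness, but under Assumption 1 it fails as soon as two communities are nonadjacent. Section 2.1 of the arXiv version of Vaiter et al. (2018) lists the sum of the $\ell_1$ and nuclear norms as partly smooth relative to the intersection, with no further condition. That would make every $L^*$ clean, so Theorem 1 shows that a condition is needed. The obstruction in our proof applies to nonsymmetric curves as well. Their theorems assume partial smoothness and are unaffected.

### 4.2 Asymptotic analysis

Let $\Omega=\{N\in\mathbb S:\operatorname{Supp}\mathbf O(N)\subseteq\operatorname{Supp}\mathbf O(S^*)\}$. The next condition is the usual transversality between the sparse and low-rank parts.

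**Assumption 2.** $\Omega\cap\mathcal T=\{0\}$.

**Assumption 3.** The tuning parameters $(\gamma_n,\delta_n,\tau_n)$ are nonrandom, with $\gamma_n\to0$, $\sqrt n\gamma_n\to\infty$ and $\delta_n=\rho\gamma_n$. There are constants $\lambda_{ij}\in[0,\infty]$, finite on $J$, such that

$$
\tau_nw_{ij}=\gamma_n\lambda_{ij}+o_P(n^{-1/2})\ \text{ on }J,\qquad \tau_nw_{ij}/\gamma_n\to\lambda_{ij}\ \text{ in probability off }J .
$$

We call the weights *adaptive* if $\lambda_{ij}=\infty$ off $J$. For example, given an initial estimator $\bar L=L^*+O_P(\gamma_n)$ with $\gamma_n=o(n^{-1/4})$, take

$$
w_{ij}=\max(|\bar L_{ij}|,1/n)^{-2},\qquad \tau_n=\gamma_n^2. \tag{4}
$$

Then $\lambda_{ij}=0$ on $J$ and $\lambda_{ij}=\infty$ elsewhere. Constant weights with $\tau_n$ proportional to $\gamma_n$ also satisfy Assumption 3.

Let $\mathcal I(N)=\Sigma^*N\Sigma^*$, and define on $\Omega\times\mathcal T$ the operator

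$$
\mathbf G(N_1,N_2)=\big(\mathcal P_\Omega\mathcal I(N_1+N_2),\ \mathcal P_{\mathcal T}\mathcal I(N_1+N_2)\big).
$$

It is positive definite under Assumption 2. Let $\Gamma_1=\operatorname{sign}\mathbf O(S^*)$. Let $\Gamma_2$ be $\rho I$ plus the matrix with entries $\lambda_{ij}\operatorname{sign}L^*_{ij}$ on $J$ and zero elsewhere. Put

$$
(D_1,D_2)=\mathbf G^{-1}(\Gamma_1,\mathcal P_{\mathcal T}\Gamma_2),\qquad Z^*=\mathcal I(D_1+D_2).
$$

By construction, $\mathcal P_\Omega Z^*=\Gamma_1$ and $Z^*-\Gamma_2\in\mathcal T^\perp=\mathcal T_1^\perp+\mathcal T_2^\perp$.

**Assumption 4 (irrepresentability).** We have $\|\mathcal P_{\Omega^\perp}Z^*\|_\infty<1$. Moreover, $Z^*=\Gamma_2+F^*-K^*$ for some $K^*\in\mathcal T_1^\perp$ and $F^*\in\mathcal T_2^\perp$ with $V^TK^*V\succ0$ and $|F^*_{ij}|<\lambda_{ij}$ off $J$.

**Remark 2.** For block diagonal $L^*$ and the weights they recommend, the irrepresentability condition of Shi et al. (2024) implies Assumption 4. It corresponds to the particular choice $F^*=\mathcal P_{\mathcal T_2^\perp}Z^*$. Part 1 of the next theorem thus recovers their selection theorem for those weights, without an eigengap condition.

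**Theorem 2.** *Under Assumptions 2–4, whp problem (3) has a solution, and every solution satisfies*

$$
\|\widehat S-S^*\|+\|\widehat L-L^*\|\le C\gamma_n,\qquad \operatorname{sign}\mathbf O(\widehat S)=\operatorname{sign}\mathbf O(S^*).
$$

*Moreover:*

1. *If $L^*$ is clean, then whp the solution is unique and selects the model.*
2. *If $L^*$ is not clean and $\gamma_n=o(n^{-1/4})$, then for every positive sequence $\eta_n\to0$, whp every solution has $\operatorname{dist}(\widehat L,\mathcal M)>\eta_nn^{-1/2}$. In particular, whp no solution selects the model.*
3. *If the weights are adaptive, then whp every solution has $\operatorname{sign}\widehat L=\operatorname{sign}L^*$ and $\sigma_{r+1}(\widehat L)\le C\gamma_n^2$, whether or not $L^*$ is clean.*

**Corollary 1.** *Under Assumptions 1–4 with $\gamma_n=o(n^{-1/4})$, the probability that (3) selects the model tends to one if $\mathcal H$ is a disjoint union of cliques, and to zero otherwise.*

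**Remark 3.** In the setting of parts 2 and 3, the spurious eigenvalues are $o_P(n^{-1/2})$. Deleting them moves $\widehat L$ too little to reach $\mathcal M$, so it corrects the rank and destroys the support.

We next describe the rank that is selected. Put

$$
s_k=\sum_{l\simeq k}r_l,\qquad \underline r=\max_{\mathcal S}\sum_{k\in\mathcal S}s_k,\qquad \overline r=\sum_Q\sum_{k\in Q}r_k ,
$$

where $\mathcal S$ ranges over the independent sets of $\mathcal H$ and $Q$ over its maximal cliques. If $\mathcal H$ is not a disjoint union of cliques, then $\underline r>r$. Indeed, $\mathcal H$ then has an induced path $k,h,l$. A maximal independent set containing $k$ and $l$ counts every community at least once and $h$ at least twice.

**Theorem 3.** *Suppose Assumptions 1–4 hold with adaptive weights.*

1. *If $\gamma_n=o(n^{-1/4})$ and $d_k\ge r_k+s_k$ for all $k$, then whp $\operatorname{rank}\widehat L\ge\underline r$.*
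2. *If all nodes are pure and $\mathcal H$ is chordal, then whp $\operatorname{rank}\widehat L\le\overline r$.*

The lower bound has a simple explanation. Sampling noise makes the rows of community $k$ span at least $s_k$ dimensions. The exact zeros then force these dimensions to add up over nonadjacent communities.

A *core–periphery* graph has $a$ core communities, each adjacent to all others, and $b\ge1$ peripheral communities, no two of which are adjacent. It is chordal, and with $r_k=1$ both bounds equal $b(a+1)$.

**Corollary 2.** *Suppose Assumptions 1–4 hold with adaptive weights and $\gamma_n=o(n^{-1/4})$. Let $\mathcal H$ be a core–periphery graph, let all nodes be pure, and let $r_k=1$ and $d_k>m$. Then whp*

$$
\operatorname{rank}\widehat L=b(a+1),\qquad\text{whereas}\qquad\operatorname{rank}L^*=a+b=m .
$$

*The largest value over $a+b=m$ is $\lfloor(m+1)^2/4\rfloor$.*

In effect, each peripheral community receives its own copy of the core. With eleven communities, the selected rank can be 36.

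The last theorem shows that two natural changes to the method do not help. It needs no irrepresentability condition.

**Theorem 4.** *Suppose Assumption 2 holds.*

1. *Let Assumption 1 hold with $d_k\ge r_k+s_k+3$ for all $k$, and suppose $\mathcal H$ is not a disjoint union of cliques. Let $w_{ij}=w^*_{ij}+O_P(n^{-1/4})$ on $J$ for constants $w^*_{ij}>0$, and let $\varepsilon_n=o(n^{-1/4})$. Then whp there is no $(\gamma,\delta,\tau)\in[0,\infty)^3$ for which a solution of (3) lies within $\varepsilon_n$ of $(S^*,L^*)$ and selects the model.*

2. *Suppose $L^*$ is not clean, and let $\varepsilon_n\to0$. Replace the penalty in (3) by*
$$
\sum_{i\ne j}p_\gamma(|S_{ij}|)+\sum_jp_\delta(\sigma_j(L))+\sum_{i,j}p_\tau(|L_{ij}|),
$$
*where $p_\lambda$ is the SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) penalty with fixed shape parameter. Then whp there is no $(\gamma,\delta,\tau)\in[0,\varepsilon_n]^3$ for which a local minimizer lies within $\varepsilon_n$ of $(S^*,L^*)$ and selects the model.*

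**Remark 4.** Part 1 is uniform in the tuning parameters, so it covers cross-validation, BIC and tuning with knowledge of the truth. The obstruction is not information-theoretic. Suppose all nodes are pure, the partition is known, and Theorem 2(3) applies. Let $\widehat P$ be block diagonal, with $k$-th block projecting onto the $r_k$ leading eigenvectors of $\widehat L_{\mathcal C_k\mathcal C_k}$. Then $\widehat P\widehat L\widehat P$ keeps the zero blocks, has rank at most $r$, and converges to $L^*$. It therefore has the right signs and rank whp.

## 5 Examples

### 5.1 Verification of the assumptions

Consider $m$ disjoint communities of $d$ nodes, with $L^*=B\otimes\mathbf 1_d\mathbf 1_d^T$ and $B\succ0$. Take $\rho=d/3$, with $\lambda_{ij}=0$ on $J$ and $\lambda_{ij}=\infty$ off $J$.

**Proposition 1.** *Suppose each row of $\mathbf O(S^*)$ has at most $d/12-1$ nonzero entries. There is $\varepsilon_0=\varepsilon_0(d,m)>0$ such that, for every community graph, Assumptions 2 and 4 hold whenever $\|\Theta^*-I\|\le\varepsilon_0$. They also hold with $\mathcal T_2$ replaced by $\mathbb S$, $J$ by the set of all pairs, and all $\lambda_{ij}$ by zero.*

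By the last statement and Step 1 in Appendix A.2, the estimator of Chandrasekaran et al. (2012), which is (3) with $\tau=0$, has error $O_P(\gamma_n)$. It can therefore supply the weights (4), and Corollary 2 applies to the complete data-driven procedure.

### 5.2 The threshold $n^{-1/4}$

Now let $m=3$, $d\ge24$ and $B=\varepsilon B^0$, where $B^0\succ0$ is fixed and $\mathcal H$ is the path $1,2,3$. Let $S^*=I+\varepsilon E^0$, where $E^0$ is an adjacency matrix and $\varepsilon>0$ is small and fixed. Set $\tau_nw_{ij}=0$ on $J$ and $\tau_nw_{ij}=1$ elsewhere. Let $\gamma_n$ and $\delta_n$ be as in Assumption 3.

**Proposition 2.**

1. *Suppose $E^0$ has a single edge, joining $\mathcal C_2$ to $\mathcal C_3$. If $n^{1/4}\gamma_n\to0$, then whp $\operatorname{rank}\widehat L=4$. If $n^{1/4}\gamma_n\to\infty$, then whp every solution selects the model.*
2. *Suppose $E^0$ has a second, disjoint edge, joining $\mathcal C_1$ to $\mathcal C_2$. Then whp $\operatorname{rank}\widehat L=4$ for every admissible sequence $\gamma_n$.*

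Part 1 shows that the exponent in Theorem 2(2) is sharp. Part 2 shows that heavier penalization is not a general remedy.

## 6 Conclusion

For the sum of the $\ell_1$ and nuclear norms, irrepresentability does not guarantee model selection. In the range of tuning parameters used by Shi et al. (2024), the missing condition is exactly clean intersection. Among blockmodels, it permits overlap and requires interaction between communities to be transitive. Our results are for fixed dimension. We have not determined the limiting rank when the two bounds in Theorem 3 differ, and we have no corresponding upper bound for nonchordal graphs.

## References

Agler, J., Helton, J. W., McCullough, S., and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.*, 107.

Bach, F. (2008). Consistency of trace norm minimization. *J. Mach. Learn. Res.*, 9.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

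Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21.

Chen, S. and Huang, W. (2026). From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877.

Colin de Verdière, Y. (1990). Sur un nouvel invariant des graphes et un critère de planarité. *J. Combin. Theory Ser. B*, 50.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.*, 37.

Drusvyatskiy, D., Vavasis, S. A., and Wolkowicz, H. (2015). Extreme point inequalities and geometry of the rank sparsity ball. *Math. Program.*, 152.

Fadili, J., Malick, J., and Peyré, G. (2018). Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28.

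Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96.

Hsu, D., Kakade, S. M., and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 57.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E*, 83.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.*, 28.

Lee, J. D., Sun, Y., and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Stat.*, 9.

Lewis, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61.

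Richard, E., Savalle, P.-A., and Vayatis, N. (2012). Estimation of simultaneously sparse and low rank matrices. *ICML*.

Shi, D., Wang, T., and Ying, Z. (2024). Simultaneous identification of sparse structures and communities in heterogeneous graphical models. arXiv:2405.09841.

Vaiter, S., Peyré, G., and Fadili, J. (2018). Model consistency of partly smooth regularizers. *IEEE Trans. Inform. Theory*, 64. arXiv:1405.1004.

Vinyes, M. and Obozinski, G. (2018). Learning the effect of latent variables in Gaussian graphical models with unobserved variables. arXiv:1807.07754.

Yang, Y., Gao, B., and Yuan, Y.-x. (2026). Optimization over the intersection of manifolds. arXiv:2605.22736.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38.

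Zhang, Y., Levina, E., and Zhu, J. (2020). Detecting overlapping communities in networks using spectral methods. *SIAM J. Math. Data Sci.*, 2.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 101.

## Appendix A: Technical details

We first collect some standard facts. With $E_n=\widehat\Sigma-\Sigma^*$, the negative gradient at $S+L=\Theta^*+N$ is

$$
Z=-\nabla\ell_n(\Theta^*+N)=-E_n-\mathcal I(N)+O(\|N\|^2). \tag{A.1}
$$

At a solution of (3), there are $K\succeq0$ and a subgradient $Y$ of $\tau\sum w_{ij}|L_{ij}|$ such that

$$
Z\in\gamma\,\partial\|S\|_{\mathrm{off},1},\qquad Z=\delta I+Y-K,\qquad KL=0. \tag{A.2}
$$

The first relation gives $Z_{ii}=0$. Hence

$$
\|K\|\le\operatorname{tr}K\le\textstyle\sum_i(\delta+\tau w_{ii}). \tag{A.3}
$$

A matrix $L$ near $L^*$ has rank $r$ if and only if

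$$
\Phi(L):=V^TLV-V^TLU(U^TLU)^{-1}U^TLV=0, \tag{A.4}
$$

and a symmetric such $L$ is positive semidefinite. Seminorms on $\mathbb S$ with the same kernel are equivalent, so

$$
\|\mathcal P_{\mathcal T^\perp}N\|\le C\big(\|V^TNV\|+\|\mathcal P_{\mathcal T_2^\perp}N\|\big). \tag{A.5}
$$

Together, (A.4) and (A.5) give

$$
\|\mathcal P_{\mathcal T^\perp}(L-L^*)\|\le C\|L-L^*\|^2\qquad\text{for }L\in\mathcal M\text{ near }L^*. \tag{A.6}
$$

Finally, a linear image of a semialgebraic set is semialgebraic and has no larger dimension. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2).

### A.1 Proof of Theorem 1

By Assumption 1, $A$ has full column rank, so $\operatorname{range}L^*=\operatorname{range}A$.

*Necessity.* Suppose $\mathcal H$ has an induced path $k,h,l$. Since $d_k>r_k$ and $d_l>r_l$, there are nonzero vectors $\alpha,\beta\in\ker A^T$ supported on $\mathcal C_k$ and $\mathcal C_l$, respectively. Let $v$ be a column of $A$ in group $h$, and set

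$$
N=(\alpha+\beta)v^T+v(\alpha+\beta)^T .
$$

Then $N\in\mathcal T_1$ because $V^Tv=0$. Also $N\in\mathcal T_2$ by Assumption 1(2), since $h$ is adjacent to both $k$ and $l$. We have $N\alpha=\|\alpha\|^2v$ and $N\beta=\|\beta\|^2v$.

Suppose $L=L^*+tN+o(t)$ lies in $\mathcal M$. Its block $\mathcal C_k\times\mathcal C_l$ vanishes, and $\alpha,\beta\in\operatorname{range}V$. So (A.4) gives

$$
0=\alpha^TL\beta=\alpha^TLU(U^TLU)^{-1}U^TL\beta=t^2\|\alpha\|^2\|\beta\|^2\,v^TU(U^TL^*U)^{-1}U^Tv+o(t^2).
$$

The coefficient of $t^2$ is positive, which is a contradiction.

*Sufficiency.* Suppose $\mathcal H$ is a disjoint union of cliques. Group the coordinates by clique, so that $B$ is block diagonal. Choose $\mathcal C_k^0\subset\mathcal C_k$ consisting of $r_k$ nodes with independent rows, and let $\mathcal C^0=\bigcup_k\mathcal C_k^0$. A subscript $0$ denotes restriction to the rows in $\mathcal C^0$. Thus $A_0$ is invertible and block diagonal.

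Write $N\in\mathcal T$ as $XA^T+AX^T$. Replacing $X$ by $X+A\Xi$ with $\Xi$ skew-symmetric leaves $N$ unchanged and adds an arbitrary skew-symmetric matrix to $X_0A_0^T$. We may therefore assume $X_0A_0^T=\frac12N_{\mathcal C^0\mathcal C^0}$. This matrix is block diagonal by clique, and hence so is $X_0$.

Let node $i$ belong to no community of the clique $Q$. For every $j\in\mathcal C_k^0$ with $k\in Q$,

$$
0=N_{ij}=x_i^Ta_j+a_i^Tx_j=x_i^Ta_j .
$$

These $a_j$ span the coordinates of $Q$, so $x_i$ vanishes on those coordinates. The same then holds for row $i$ of $XB^{-1}$. By Assumption 1(2), the matrix

$$
(A+tXB^{-1})B(A+tXB^{-1})^T=L^*+tN+O(t^2)
$$

lies in $\mathcal T_2$. It has rank $r$ for small $t$, so $L^*$ is clean. ∎

### A.2 Proof of Theorem 2

**Proof strategy.** We first find the first-order limit of the estimator. We then show that it lies on $\mathcal M$ if $L^*$ is clean, and within $O(\gamma_n^2)$ of $L^*+\mathcal T$ in any case. Finally, we show that its random part has a density on all of $\mathcal T$ in the limit. It therefore misses $\mathcal M$ when $L^*$ is not clean.

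#### A.2.1 Lemmas

The following lemmas are proved in Section A.6.

**Lemma 1.** *If $L^*$ is clean, there is an analytic map $\varphi$ from a neighborhood of $0$ in $\mathcal T$ into $\mathcal M$ with $\varphi(0)=L^*$, $D\varphi(0)x=x$ and $\mathcal P_{\mathcal T}(\varphi(x)-L^*)=x$. Otherwise, there is a nonzero polynomial $f$ on $\mathcal T$ such that $f(\mathcal P_{\mathcal T}(L-L^*))=0$ for all $L\in\mathcal M$ near $L^*$.*

Let $\operatorname{pen}_n(L)=\rho\operatorname{tr}L+\gamma_n^{-1}\tau_n\sum w_{ij}|L_{ij}|$.

**Lemma 2.** *Under Assumptions 2–4, whp the following holds for all $L\succeq0$ and all positive semidefinite $\widetilde L\in\mathcal T_2$ in a fixed neighborhood of $L^*$. With $y=L-\widetilde L$,*

$$
\operatorname{pen}_n(L)-\operatorname{pen}_n(\widetilde L)\ge\langle Z^*,y\rangle+c\|\mathcal P_{\mathcal T^\perp}y\|-C\sigma_{r+1}(\widetilde L)-\big(o_P(1)+C\|\widetilde L-L^*\|\big)\|y\|,
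$$

*where the $o_P(1)$ term does not depend on $L$ or $\widetilde L$.*

Let $\mathcal R(M_1,M_2)$ be the second component of $\mathbf G^{-1}(\mathcal P_\Omega M_1,\mathcal P_{\mathcal T}M_2)$, and put $\xi_n=-\sqrt n\,\mathcal R(E_n,E_n)$. The map $M\mapsto(\mathcal P_\Omega M,\mathcal P_{\mathcal T}M)$ is onto $\Omega\times\mathcal T$, because its adjoint is injective by Assumption 2. Hence $\xi_n$ has a nondegenerate Gaussian limit on $\mathcal T$.

**Lemma 3.** *Let Assumption 2 hold, and let $(S,L)$ solve (3) for any tuning parameters and weights. Suppose $S\in\Omega$ and, for a small $\varepsilon$,*

$$
\|S-S^*\|+\|L-L^*\|\le\varepsilon,\qquad\|E_n\|\le\varepsilon,\qquad\|\mathcal P_{\mathcal T^\perp}(L-L^*)\|\le C\varepsilon^2 .
$$

*Then $\tau w_{ij}=O(\varepsilon)$ on $J$, and*

$$
L-L^*=n^{-1/2}\xi_n-\mathcal R(\gamma\Gamma_1,\ \delta I+\tau W\odot\operatorname{sign}L^*)+O(\varepsilon^2).
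$$

*The implied constants do not depend on the tuning parameters or weights.*

**Lemma 4.** *Let $\zeta_n$ converge in distribution to a random vector with a Lebesgue density. Let $f$ be a nonzero polynomial, let $z_n$ be nonrandom points, and let $\eta_n\to0$. Then whp*

$$
\operatorname{dist}\big(z_n+n^{-1/2}\zeta_n,\{f=0\}\big)>\eta_nn^{-1/2}.
$$

#### A.2.2 Main steps

For small $x\in\mathcal T$, define

$$
\psi(x)=L^*+x+C_0\|x\|^2I .
$$

It lies in $\mathcal T_2$, since $J$ contains the diagonal. Because $V^TxV=0$, a Schur complement shows that $\psi(x)\succeq0$ for a large constant $C_0$. The Courant–Fischer formula gives $\sigma_{r+1}(\psi(x))\le C_0\|x\|^2$.

**Step 1: the first-order limit.** We use the convexity argument of Knight and Fu (2000). Let $h_n(u_1,u_2)$ be $\gamma_n^{-2}$ times the change in the objective from $(S^*,L^*)$ to $(S^*+\gamma_nu_1,L^*+\gamma_nu_2)$. By Assumption 4,

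$$
\|S^*+N\|_{\mathrm{off},1}-\|S^*\|_{\mathrm{off},1}\ge\langle Z^*,N\rangle+c\|\mathcal P_{\Omega^\perp}N\|.
$$

Combine this with Lemma 2 at $\widetilde L=L^*$, a Taylor expansion of $\ell_n$, and $E_n=o_P(\gamma_n)$. With $D=D_1+D_2$, we obtain, uniformly on bounded feasible sets,

$$
h_n(u_1,u_2)\ge g(u_1,u_2)-\tfrac12\langle D,\mathcal ID\rangle-o_P(1),
$$

$$
g(u_1,u_2)=\tfrac12\langle u_1+u_2+D,\ \mathcal I(u_1+u_2+D)\rangle+c\|\mathcal P_{\Omega^\perp}u_1\|+c\|\mathcal P_{\mathcal T^\perp}u_2\| .
$$

By Assumption 2, the continuous function $g\ge0$ vanishes only at $(-D_1,-D_2)$.

The pair $(S^*-\gamma_nD_1,\psi(-\gamma_nD_2))$ is feasible and has the true signs in all penalized entries. The corresponding point $(u_1,u_2)$ tends to $(-D_1,-D_2)$, and the value of $h_n$ there is

$$
\tfrac12\langle D,\mathcal ID\rangle-\langle\Gamma_1,D_1\rangle-\langle\Gamma_2,D_2\rangle+o_P(1)=-\tfrac12\langle D,\mathcal ID\rangle+o_P(1).
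$$

On the feasible part of any fixed sphere around $(-D_1,-D_2)$, $h_n$ is whp strictly larger than this value. By convexity, minimizers exist and all lie inside the sphere. Using (A.1), we conclude that, uniformly over solutions,

$$
(\widehat S-S^*,\widehat L-L^*)=-\gamma_n(D_1,D_2)+o_P(\gamma_n),\qquad Z/\gamma_n=Z^*+o_P(1). \tag{A.7}
$$

Thus whp $\|\mathcal P_{\Omega^\perp}Z\|_\infty<\gamma_n$. Then (A.2) gives $\widehat S\in\Omega$, and (A.7) gives the correct signs.

**Step 2: the component normal to $\mathcal T$.** Let $\widetilde L\in\mathcal T_2$ be positive semidefinite and tend to $L^*$ in probability, and put $y=\widehat L-\widetilde L$. By (A.2),

$$
\operatorname{pen}_n(\widehat L)-\operatorname{pen}_n(\widetilde L)\le\langle Z/\gamma_n,y\rangle .
$$

Comparison with Lemma 2 and (A.7) yields, whp,

$$
c\|\mathcal P_{\mathcal T^\perp}y\|\le C\sigma_{r+1}(\widetilde L)+o_P(1)\|y\|. \tag{A.8}
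$$

Let $x=\mathcal P_{\mathcal T}(\widehat L-L^*)$. If $L^*$ is clean, take $\widetilde L=\varphi(x)$. Then $y\in\mathcal T^\perp$ and $\sigma_{r+1}(\widetilde L)=0$, so (A.8) forces $y=0$. Hence $\widehat L\in\mathcal M$, and the model is selected.

For uniqueness, any two solutions have the same sum by strict convexity of $\ell_n$, so $\varphi(x)-\varphi(x')\in\Omega$. This difference equals $x-x'+o(\|x-x'\|)$, and Assumption 2 forces $x=x'$. This proves part 1.

For general $L^*$, take $\widetilde L=\psi(x)$, so that $y=\mathcal P_{\mathcal T^\perp}(\widehat L-L^*)-C_0\|x\|^2I$. Then (A.8) gives, whp,

$$
\sigma_{r+1}(\widehat L)\le\|V^T\widehat LV\|_2\le\|\mathcal P_{\mathcal T^\perp}(\widehat L-L^*)\|\le C\gamma_n^2. \tag{A.9}
$$

Off $J$ we have $Y_{ij}=Z_{ij}+K_{ij}=O_P(\gamma_n)$, by (A.3). For adaptive weights this gives $|Y_{ij}|<\tau_nw_{ij}$ whp, so $\widehat L_{ij}=0$. This proves part 3.

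**Step 3: the random part.** Let $\gamma_n=o(n^{-1/4})$. By (A.9), Lemma 3 applies whp with $\varepsilon=C\gamma_n$. Together with Assumption 3, it gives

$$
\widehat L-L^*=-\gamma_nD_2+n^{-1/2}\xi_n+o_P(n^{-1/2}). \tag{A.10}
$$

Suppose $L^*$ is not clean, and take $f$ from Lemma 1. If $\operatorname{dist}(\widehat L,\mathcal M)\le\eta_nn^{-1/2}$, then projecting onto $\mathcal T$ shows that $-\gamma_nD_2+n^{-1/2}\xi_n$ lies within $(\eta_n+o_P(1))n^{-1/2}$ of $\{f=0\}$. The $o_P(1)$ term is whp bounded by a nonrandom sequence tending to zero. Lemma 4 now proves part 2. ∎

### A.3 Proof of Theorem 3

*Part 1.* Take $\mathcal C_k^0$ as in Section A.1. Let $\pi_k(N)$ be the submatrix of $N$ with rows $\mathcal C_k\setminus\mathcal C_k^0$ and columns $\bigcup_{l\simeq k}\mathcal C_l^0$. It has size $(d_k-r_k)\times s_k$.

We claim that $\pi_k$ maps $\mathcal T$ onto all matrices of this size. Let $i\in\mathcal C_k\setminus\mathcal C_k^0$, and let $v$ be a combination of the columns of $A$ in groups $l\simeq k$. Then $e_iv^T+ve_i^T\in\mathcal T$, by Assumption 1(2). Its image under $\pi_k$ vanishes outside row $i$, and that row is the restriction of $v$ to $\bigcup_{l\simeq k}\mathcal C_l^0$. This restriction is arbitrary because $A_0$ is invertible and block diagonal. The claim follows.

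Now let $L\succeq0$ lie in $\mathcal T_2$, and let $\mathcal S$ be independent in $\mathcal H$. The principal submatrix of $L$ on $\bigcup_{k\in\mathcal S}\mathcal C_k$ is block diagonal. For a positive semidefinite matrix, $L_{\mathcal C_k\mathcal C_k}$ has the same rank as the full row block $L_{\mathcal C_k\cdot}$. Therefore

$$
\operatorname{rank}L\ge\sum_{k\in\mathcal S}\operatorname{rank}L_{\mathcal C_k\cdot}\ge\sum_{k\in\mathcal S}\operatorname{rank}\pi_k(L). \tag{A.11}
$$

By the claim, $\pi_k(\xi_n)$ has a nondegenerate Gaussian limit. Apply Lemma 4 to the image of (A.10) under $\pi_k$, with $f$ an $s_k\times s_k$ minor. It follows that whp $\operatorname{rank}\pi_k(\widehat L)=s_k$ for all $k$. Since $\widehat L\in\mathcal T_2$ whp, (A.11) proves part 1.

*Part 2.* We use the following theorem of Agler et al. (1988). A positive semidefinite matrix whose off-diagonal support lies in a chordal graph is a sum of positive semidefinite matrices, each supported on a maximal clique.

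The graph of $L^*$ is obtained by replacing each vertex of $\mathcal H$ with a clique. It is chordal, with maximal cliques $\bigcup_{k\in Q}\mathcal C_k$. So whp $\widehat L=\sum_QL_Q$, with $L_Q\succeq0$ supported on the corresponding clique.

Let $K_Q$ be the principal submatrix of $K$ on that clique. The terms of $0=\langle K,\widehat L\rangle=\sum_Q\langle K_Q,L_Q\rangle$ are nonnegative, so

$$
\operatorname{range}L_Q\subseteq\ker K_Q. \tag{A.12}
$$

On $J$, (A.2) and (A.7) give $K/\gamma_n\to\Gamma_2-Z^*=K^*$ in probability. The kernel of $K^*_Q$ consists of the vectors of $\operatorname{range}A$ supported on the clique, and has dimension $\sum_{k\in Q}r_k$. Rank is lower semicontinuous, so whp $\ker K_Q$ has no larger dimension. Summing over $Q$ proves part 2. ∎

### A.4 Proof of Theorem 4

*Part 1.* Enlarging $\varepsilon_n$ if necessary, assume $\sqrt n\varepsilon_n\to\infty$. Suppose a solution within $\varepsilon_n$ of the truth selects the model. By (A.6), Lemma 3 applies whp. It gives $\tau=O(\varepsilon_n)$, and so $\tau(w_{ij}-w^*_{ij})=o_P(n^{-1/2})$ on $J$. Hence, uniformly over such solutions and tuning parameters,

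$$
\widehat L\in L^*+n^{-1/2}\xi_n+o_P(n^{-1/2})+\mathcal B,
$$

where $\mathcal B$ is the nonrandom span of $\mathcal R(\Gamma_1,0)$, $\mathcal R(0,I)$ and $\mathcal R(0,W^*\odot\operatorname{sign}L^*)$.

Since $\operatorname{rank}\widehat L=r<\underline r$, (A.11) shows that some $\pi_k(\widehat L)$ lies in the set $\mathcal D_k$ of matrices of rank less than $s_k$. This set has codimension $d_k-r_k-s_k+1\ge4$, while $\dim\mathcal B\le3$. So $\mathcal D_k+\pi_k(\mathcal B)$ lies in the zero set of a nonzero polynomial. The point $\pi_k(L^*)+n^{-1/2}\pi_k(\xi_n)$ is then within $o_P(n^{-1/2})$ of that zero set. By Lemma 4 and a union bound over $k$, this has probability tending to zero.

*Part 2.* Both penalties are continuously differentiable on $[0,\infty)$, have slope $\lambda$ at zero, and are constant beyond a fixed multiple of $\lambda$. Suppose a local minimizer within $\varepsilon_n$ selects the model, and let $e=\|\widehat S-S^*\|+\|\widehat L-L^*\|$.

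On $\Omega\times\mathcal T_2$, the entrywise penalties are locally constant. Extend $p_\delta$ linearly to the negative axis. The spectral penalty is then differentiable at $\widehat L$, with gradient $\delta P_0$, where $P_0$ projects onto $\ker\widehat L$. Since $I\in\mathcal T_2$ is positive definite, the first-order conditions give $K\succeq0$ with

$$
K\widehat L=0,\qquad\mathcal P_\Omega Z=0,\qquad\mathcal P_{\mathcal T_2}(Z-\delta P_0+K)=0 .
$$

The diagonal entries give $K_{ii}\le\delta$, so $\|\delta P_0-K\|=O(\varepsilon_n)$. This matrix annihilates $\widehat L$. Hence $(\delta P_0-K)U=O(\varepsilon_ne)$, and $\mathcal P_{\mathcal T}Z=O(\varepsilon_ne)$. By (A.1) and (A.6),

$$
\mathbf G\big(\widehat S-S^*,\mathcal P_{\mathcal T}(\widehat L-L^*)\big)=-(\mathcal P_\Omega E_n,\mathcal P_{\mathcal T}E_n)+O(\varepsilon_ne).
$$

It follows that $e=O(\|E_n\|)$ and $\mathcal P_{\mathcal T}(\widehat L-L^*)=n^{-1/2}\xi_n+o_P(n^{-1/2})$, uniformly. By Lemmas 1 and 4, this is compatible with $\widehat L\in\mathcal M$ only with probability tending to zero. ∎

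### A.5 Proofs of the propositions

**Proof of Proposition 1.** We follow the certificate construction of Chandrasekaran et al. (2011) and Hsu et al. (2011). Let $\Pi=\mathbf 1_d\mathbf 1_d^T/d$. The projection $\mathcal P_{\mathcal T}$ sends a block $M_{kl}$ to $\Pi M_{kl}+M_{kl}\Pi-\Pi M_{kl}\Pi$ if $k\simeq l$, and to zero otherwise. A matrix $M\in\Omega$ has at most $d/12$ nonzero entries in each row and column, so

$$
\|\mathcal P_{\mathcal T}M\|_\infty\le\tfrac14\|M\|_\infty,\qquad\|M\|_2\le\tfrac d{12}\|M\|_\infty .
$$

The first bound gives Assumption 2.

Suppose for the moment that $\mathcal I$ is the identity. By the first bound, there is a unique $M\in\Omega$ with

$$
M-\mathcal P_\Omega\mathcal P_{\mathcal T}M=\Gamma_1-\rho\,\mathcal P_\Omega(UU^T), \tag{A.13}
$$

and $\|M\|_\infty\le\frac43\cdot\frac43=\frac{16}9$. Since $\mathcal P_{\mathcal T}I=UU^T$, substitution shows that

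$$
D_1=M,\qquad D_2=\rho UU^T-\mathcal P_{\mathcal T}M .
$$

Thus $\|\mathcal P_{\Omega^\perp}Z^*\|_\infty\le\frac13+\frac49<1$. Also $Z^*=\rho I+F^*-K^*$, with

$$
F^*=\mathcal P_{\mathcal T_1}M-\mathcal P_{\mathcal T}M\in\mathcal T_2^\perp,\qquad K^*=V(\rho I-V^TMV)V^T .
$$

Here $V^TK^*V\succ0$, because $\|M\|_2\le4d/27<\rho$.

The spaces and the matrices $\Gamma_1,\Gamma_2$ depend only on $\mathcal H$ and the sign pattern of $S^*$, for which there are finitely many choices. The matrix $Z^*$ depends continuously on $\mathcal I$, and Assumption 4 defines a relatively open subset of $\Gamma_2+\mathcal T^\perp$. So it holds for $\Theta^*$ near $I$. The same calculation, with all blocks retained, proves the last statement. ∎

**Proof of Proposition 2.** By Proposition 1, Theorem 2 and Theorem 3(2), whp the signs are correct and $\operatorname{rank}\widehat L\in\{3,4\}$. Corollary 2 covers the case $n^{1/4}\gamma_n\to0$.

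Let the first edge join $i\in\mathcal C_2$ to $j\in\mathcal C_3$. Put

$$
\alpha=e_j-\mathbf 1_{\mathcal C_3}/d,\qquad z=B^0_{33}\mathbf 1_{\mathcal C_2}-B^0_{23}\mathbf 1_{\mathcal C_3}.
$$

These are left and right null vectors of the rank-one matrix $L^*_{\mathcal C_3\cdot}$. When $\mathcal I$ is the identity, (A.13) decouples over blocks. By symmetry the block $M_{\mathcal C_3\mathcal C_3}$ is a multiple of the identity, and (A.13) also gives $M_{ij}\ge5/9$. Hence

$$
\alpha^TD_2z=-\alpha^TMz=-B^0_{33}M_{ij}(1-1/d)\neq0 .
$$

By continuity, $\alpha^TD_2z\ne0$ for small $\varepsilon$. Together with (A.7), this shows that whp

$$
\text{the second singular value of }\widehat L_{\mathcal C_3\cdot}\text{ is at least }c\gamma_n. \tag{A.14}
$$

In part 2, the same argument applies to $\mathcal C_1$, and (A.11) gives rank 4.

It remains to treat part 1 with $n^{1/4}\gamma_n\to\infty$. Let a superscript $\circ$ refer to the problem with $\widehat\Sigma$ replaced by $\Sigma^*$, to which Steps 1 and 2 also apply. Monotonicity of subdifferentials gives $\langle Z-Z^\circ,\widehat\Theta-\Theta^\circ\rangle\ge0$, where $\widehat\Theta=\widehat S+\widehat L$. Local strong convexity of $-\log\det$ then yields

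$$
Z-Z^\circ=O_P(\|E_n\|)=o_P(\gamma_n^2).
$$

Let $Q=\{1,2\}$ and $Q'=\{2,3\}$. On both cliques, $K=\delta_nI-Z$.

The noiseless problem is invariant under permutations of $\mathcal C_1$, and $\Theta^\circ$ is unique. So $K_Q^\circ$ commutes with these permutations. Let $\mathcal W$ be its eigenspace for the two smallest eigenvalues. This space is invariant under the permutations and converges to $\operatorname{span}(\mathbf 1_{\mathcal C_1},\mathbf 1_{\mathcal C_2})$. Subtracting from a vector of $\mathcal W$ its average over the permutations gives a vector of $\mathcal W$ orthogonal to that span, which must be zero for large $n$. Thus all vectors of $\mathcal W$ are constant on $\mathcal C_1$, and $\mathcal W$ contains a unit vector $w$ supported on $\mathcal C_2$.

Suppose $\operatorname{rank}\widehat L=4$. By (A.12), both $K_Q$ and $K_{Q'}$ then have two-dimensional kernels. Their other eigenvalues lie in $[c\gamma_n,C\gamma_n]$ whp. Since $(K_Q-K^\circ_Q)/\gamma_n=o_P(\gamma_n)$, perturbation of spectral projections gives $\operatorname{dist}(w,\ker K_Q)=o_P(\gamma_n)$. The vector $w$ is supported in both cliques, so

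$$
c\operatorname{dist}(w,\ker K_{Q'})^2\le w^TKw/\gamma_n\le C\operatorname{dist}(w,\ker K_Q)^2=o_P(\gamma_n^2).
$$

Thus $\ker K_{Q'}$ has an orthonormal basis in which one of the two vectors has norm $o_P(\gamma_n)$ on $\mathcal C_3$. Since $0\preceq L_{Q'}\preceq\widehat L$, (A.12) shows that $\widehat L_{\mathcal C_3\cdot}=(L_{Q'})_{\mathcal C_3\cdot}$ is within $o_P(\gamma_n)$ of a rank-one matrix. This contradicts (A.14), so whp the rank is 3. ∎

### A.6 Proofs of the lemmas

**Proof of Lemma 1.** Restrict $\Phi$ to $\mathcal T_2$. Its derivative at $L^*$ is $N\mapsto V^TNV$, with kernel $\mathcal T$. Let $\mathcal E$ be the image of this derivative. The map

$$
L\mapsto\big(\mathcal P_{\mathcal T}(L-L^*),\ \mathcal P_{\mathcal E}\Phi(L)\big)
$$

from $\mathcal T_2$ to $\mathcal T\times\mathcal E$ has an invertible derivative at $L^*$, so it has a local analytic inverse. For $x$ in a small ball, let $\varphi(x)$ be the preimage of $(x,0)$. Then $\varphi$ satisfies the three stated identities, and every $L\in\mathcal M$ near $L^*$ equals $\varphi(\mathcal P_{\mathcal T}(L-L^*))$.

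If $\Phi\circ\varphi$ vanishes identically, then $\varphi$ maps into $\mathcal M$. The curves $t\mapsto\varphi(tN)$ show that $L^*$ is clean.

Otherwise, the zero set of the analytic map $\Phi\circ\varphi$ has empty interior. For small $\varepsilon$ it contains the semialgebraic set

$$
\{\mathcal P_{\mathcal T}(L-L^*):L\in\mathcal M,\ \|L-L^*\|<\varepsilon\},
$$

which therefore lies in the zero set of some polynomial $f\ne0$. If $L^*+tN+o(t)\in\mathcal M$ with $N\in\mathcal T$, then $f(tN+o(t))=0$. So the lowest nonzero homogeneous part of $f$ vanishes at $N$. This cannot hold for all $N\in\mathcal T$, and $L^*$ is not clean. ∎

**Proof of Lemma 2.** On $J$, the signs of $\widetilde L$ are those of $L^*$. Off $J$, we have $\widetilde L_{ij}=0$, and whp $\tau_nw_{ij}/\gamma_n\ge|F^*_{ij}|+c$. Convexity of the absolute value gives

$$
\operatorname{pen}_n(L)-\operatorname{pen}_n(\widetilde L)\ge\langle\Gamma_2+F^*,y\rangle+c\|\mathcal P_{\mathcal T_2^\perp}y\|-o_P(1)\|y\| ,
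$$

and $\Gamma_2+F^*=Z^*+K^*$.

Let $\widetilde P$ project onto the eigenvectors of $\widetilde L$ for its $p-r$ smallest eigenvalues. Then $\|\widetilde P-VV^T\|\le C\|\widetilde L-L^*\|$. Since $L\succeq0$, we have $\widetilde Py\widetilde P\succeq-\sigma_{r+1}(\widetilde L)I$. Hence

$$
V^TyV+\theta I\succeq0,\qquad\text{where }\theta=\sigma_{r+1}(\widetilde L)+C\|\widetilde L-L^*\|\|y\| .
$$

Using $V^TK^*V\succ0$, we get

$$
\langle K^*,y\rangle\ge c\operatorname{tr}(V^TyV+\theta I)-C\theta\ge c\|V^TyV\|-C\theta .
$$

The lemma now follows from (A.5). ∎

**Proof of Lemma 3.** By (A.1), $Z=O(\varepsilon)$. Pairing (A.2) with $L$ gives

$$
\delta\operatorname{tr}L+\tau\sum w_{ij}|L_{ij}|=\langle Z,L\rangle=O(\varepsilon).
$$

The entries of $L$ on $J$ are bounded away from zero. So $\delta=O(\varepsilon)$, and $\tau w_{ij}=O(\varepsilon)$ on $J$. By (A.3), $K=O(\varepsilon)$.

From $KL=0$ we get $KL^*=O(\varepsilon^2)$, and hence $KU=O(\varepsilon^2)$. Therefore $\mathcal P_{\mathcal T_1}K=K-VV^TKVV^T=O(\varepsilon^2)$. Also $Y=\tau W\odot\operatorname{sign}L^*$ on $J$. Projecting (A.2) gives

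$$
\mathcal P_\Omega Z=\gamma\Gamma_1,\qquad\mathcal P_{\mathcal T}Z=\mathcal P_{\mathcal T}(\delta I+\tau W\odot\operatorname{sign}L^*)+O(\varepsilon^2).
$$

Substitute (A.1), use $L-L^*=\mathcal P_{\mathcal T}(L-L^*)+O(\varepsilon^2)$, and apply $\mathbf G^{-1}$. ∎

**Proof of Lemma 4.** Let $\zeta$ be the limit of $\zeta_n$. Let $f_n$ be the polynomial $u\mapsto f(z_n+n^{-1/2}u)$, rescaled so that its coefficient vector has unit norm. These polynomials have the same degree as $f$. Every subsequence therefore has a further subsequence along which $f_n\to f_\infty\neq0$.

Fix $R,t>0$. For large $n$ in that subsequence, if $\|\zeta_n\|\le R$ and $\zeta_n$ is within $\eta_n$ of a zero of $f_n$, then $|f_\infty(\zeta_n)|\le t$. By the portmanteau theorem, the upper limit of the probability that the conclusion fails is at most

$$
\mathbb P(\|\zeta\|\ge R)+\mathbb P(|f_\infty(\zeta)|\le t).
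$$

Let $R\to\infty$ and $t\to0$. The bound tends to $\mathbb P(f_\infty(\zeta)=0)$, which is zero because $\zeta$ has a density. ∎
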